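\documentclass[preprint,11pt,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\one}{\mathbf{1}}
\begin{document}

\begin{frontmatter}
\title{The exact covariance threshold for asymptotic normality of kernel regression with quasi-associated Hilbertian processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
We determine how fast the covariances of a quasi-associated Hilbertian process must decay for the kernel regression estimator to have the same normal limit as under independence. Let $F$ be the small ball probability. Suppose that $F^{1/b}$ is Lipschitz, $b>1$, and that two observations fall in the same small ball with probability $O(F^{1+\kappa})$. Put $a_*=(1+1/\kappa)(1+1/b)-1$. It suffices that the covariance tails be $o(k^{-a_*}\log k)$ if $\kappa<1$, and $o(k^{-a_*})$ if $\kappa=1$. In neither case can $o$ be replaced by $O$. The kernel may have jumps, the response needs only a finite conditional moment, and the bandwidth condition $nF(h_n)\to\infty$ is necessary and sufficient.
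\end{abstract}
\end{frontmatter}

\section{Introduction}

Kernel regression on an infinite dimensional covariate is a basic tool of functional data analysis \citep{FV}. Its asymptotic normality was proved by \citet{Masry} under strong mixing and by \citet{Douge} under quasi-association, a property introduced by \citet{BS} in which dependence is controlled by covariances alone.

The theorem of \citet{Douge} is our starting point. It assumes that the small ball probability satisfies $F(h_n)=O(h_n^b)$, that two observations fall in the same small ball with probability $O(F^2)$, that the response has an exponential moment, and that the covariance tails are $O(k^{-a})$. For some $\delta\in(0,1)$ it then requires
\[
a>\frac{2+b}{\delta b},\qquad nF(h_n)^{1+2\delta}\to\infty,
\]
and a further condition involving $\log n$. A weaker bandwidth condition is thus paid for by faster decay. Other functional models with quasi-associated data have since been treated by \citet{DM} and \citet{BLM}. For real valued weakly dependent data, see \citet{BDLR}. We know of no work that identifies the critical decay in the Hilbertian problem.

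We remove the trade-off between decay and bandwidth. We also replace $O(F^2)$ by $O(F^{1+\kappa})$. This matters in infinite dimension, where the former bound fails even for a Gaussian autoregression (Example \ref{ex}). For each $\kappa\in(0,1]$ and $b>1$ we find the critical decay exactly, including its logarithmic factor. The main new steps are Lemma \ref{l2}, which shows that an excess of joint visits to a small ball forces covariance at many larger scales, and a construction attaining that bound.

\begin{definition}
Let $\mathcal E$ be a separable Hilbert space with a fixed orthonormal basis, and write $Z^l$ for the $l$th coordinate of $Z$. A square integrable sequence $(Z_i)$ in $\mathcal E$ is quasi-associated if, for every $d\ge1$, all disjoint finite sets $I,I'$ and all bounded Lipschitz functions $f,g$,
\[
\big|\Cov\big(f(Z_i^l;\,i\in I,\,l\le d),\,g(Z_j^l;\,j\in I',\,l\le d)\big)\big|
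\le\Lip(f)\Lip(g)\sum_{i\in I,\,j\in I'}\ \sum_{l,m\le d}|\Cov(Z_i^l,Z_j^m)|,
\]
where Lipschitz constants refer to the $\ell^1$ norm.
\end{definition}

Let $\mathcal H$ be a separable real Hilbert space with orthonormal basis $(e_l)$. Let $Z_i=(X_i,Y_i)$, $i\ge0$, be strictly stationary and quasi-associated in $\mathcal E=\mathcal H\times\mathbb R$. Set
\[
c_k=\sum_{l,m}|\Cov(Z_0^l,Z_k^m)|,\qquad\lambda_k=\sum_{j\ge k}c_j .
\]
By Lemma 3.1 of \citet{Douge}, for bounded functions that are Lipschitz for the norm $\sum_i\|z_i\|$,
\begin{equation}\label{qa}
|\Cov(f(Z_i,i\in I),g(Z_j,j\in I'))|\le\Lip(f)\Lip(g)\sum_{i\in I,\,j\in I'}c_{|i-j|}.
\end{equation}

Fix $x\in\mathcal H$ and a real function $\varphi$. Put $D_i=\|X_i-x\|$, $F(u)=P(D_0\le u)$ and
\[
r(u)=\E(\varphi(Y_0)\mid X_0=u),\qquad g_2(u)=\E(\varphi^2(Y_0)\mid X_0=u).
\]
Given a kernel $K$ and bandwidths $h_n\to0$, let $\Delta_i=K(D_i/h_n)$. The estimator of $r(x)$ is $r_n(x)=g_n(x)/f_n(x)$, with $0/0=0$, where
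\[
f_n(x)=\frac1{n\E\Delta_0}\sum_{i=1}^n\Delta_i,\qquad g_n(x)=\frac1{n\E\Delta_0}\sum_{i=1}^n\varphi(Y_i)\Delta_i .
\]
We normalize by $N_n=n(\E\Delta_0)^2/\E\Delta_0^2$.

\section{Assumptions and main results}

Fix $b\ge1$, $\kappa\in(0,1]$ and $u_0>0$, and define
\[
a_*=\Big(1+\frac1\kappa\Big)\Big(1+\frac1b\Big)-1,\qquad s_*=\Big(1+\frac1\kappa\Big)(1+b),\qquad
\ell(k)=\begin{cases}\log(ek),&\kappa<1,\\1,&\kappa=1.\end{cases}
\]

\noindent\textbf{Assumptions}
\begin{itemize}
\item[A1 (i)] $F(0)=0$, $F(u)>0$ for $u>0$, and $F^{1/b}$ is Lipschitz on $[0,u_0]$.
\item[(ii)] $\sup_{k\ge1}P(D_0\le u,\,D_k\le u)\le CF(u)^{1+\kappa}$ for $u\le u_0$.
\item[A2 (i)] $K$ is nonnegative, has bounded variation and vanishes outside $[0,1]$.
\item[(ii)] $\liminf_n\E\Delta_0/F(h_n)>0$.
\item[A3 (i)] $\varphi$ is Lipschitz.
\item[(ii)] For some $s>s_*$, $\E(|\varphi(Y_0)|^s\mid X_0)$ is bounded on $\{D_0\le u_0\}$.
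\item[(iii)] $r$ and $g_2$ are continuous at $x$.
\end{itemize}
A1(i) holds if $F$ has a density of exact order $u^{b-1}$ near $0$. It holds for every $b$ if $F(u)=\exp(-u^{-\gamma})$ near $0$, $\gamma>0$. Conditions like A1(ii) are used for mixing data in \citet{FV}. A2(ii) is automatic when $K$ is bounded below on $[0,1]$ by a positive constant. Under A2, both $\E\Delta_0$ and $\E\Delta_0^2$ are of order $F(h_n)$, so $N_n\asymp nF(h_n)$.

\begin{theorem}\label{t1}
Assume A1--A3 and
\begin{equation}\label{decay}
\lambda_k=o\big(k^{-a_*}\ell(k)\big).
\end{equation}
If $nF(h_n)\to\infty$, then
\begin{gather}
\sqrt{N_n}\,\big(g_n(x)-\E g_n(x)\big)\xrightarrow{d}\mathcal N(0,g_2(x)),\label{c1}\\
\sqrt{N_n}\,\big([g_n(x)-r(x)f_n(x)]-\E[g_n(x)-r(x)f_n(x)]\big)\xrightarrow{d}\mathcal N(0,g_2(x)-r^2(x)).\label{c2}
\end{gather}
If $nF(h_n)\not\to\infty$, neither statistic converges to a nondegenerate normal law.
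\end{theorem}

The next version uses only unconditional moments.

\begin{theorem}\label{t2}
Assume A2, A3(i), A3(iii), and that $\varphi(Y_0)$ has moments of all orders. Let $\lambda_k=O(k^{-a})$ for some $a>a_*$, and let $nF(h_n)^{1+\delta}\to\infty$ for some $\delta>0$. Then \eqref{c1} and \eqref{c2} hold in each of the following cases:
\begin{itemize}
\item[(a)] A1 holds;
\item[(b)] $K$ is Lipschitz on $[0,\infty)$, A1(ii) holds with $\kappa=1$, and $F(h_n)=O(h_n^b)$, where now any $b>0$ is allowed.
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor}
Under the conditions giving \eqref{c2} in either theorem, suppose that $|r(u)-r(x)|\le C\|u-x\|^\beta$ near $x$ and $nF(h_n)h_n^{2\beta}\to0$. Then
\begin{equation}\label{c3}
\sqrt{N_n}\,\big(r_n(x)-r(x)\big)\xrightarrow{d}\mathcal N(0,g_2(x)-r^2(x)).
\end{equation}
\end{corollary}

Condition \eqref{decay} cannot be weakened, whatever the bandwidths.

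\begin{theorem}\label{t3}
Let $\dim\mathcal H\ge3$, $x=0$, $K=\one_{[0,1]}$ and $\varphi(y)=y$. Suppose that $b>1$ or $\kappa=1$. For every sequence $h_n\to0$ with $nh_n^b\to\infty$, there is a stationary quasi-associated sequence that satisfies A1--A3 and
\[
|Y_0|\le1,\qquad r\equiv0,\qquad F(u)\sim\tfrac23u^b,\qquad\lambda_k=O\big(k^{-a_*}\ell(k)\big),
\]
for which \eqref{c1}, \eqref{c2} and \eqref{c3} all fail. If $b=1$ and $\kappa<1$, the same holds with $\lambda_k=O(k^{-a_*}\log k\log\log k)$.
\end{theorem}

Under A1--A3 and $nF(h_n)\to\infty$, the bound $\lambda_k=O(k^{-a})$ therefore guarantees \eqref{c1} and \eqref{c2} exactly when $a\ge a_*$ if $\kappa<1$, and exactly when $a>1+2/b$ if $\kappa=1$. We do not claim that the moment order $s_*$ is optimal.

If $\E\Delta_0^j\sim C_jf_1(x)\phi(h_n)$ for $j=1,2$, then \eqref{c1} and \eqref{c2} give the limits stated by \citet{Douge}. The kernel in that paper is bounded below on $[0,1]$, so it jumps at $1$, while the proof applies \eqref{qa} as for a kernel that is Lipschitz on $[0,\infty)$. Theorem \ref{t2}(b) covers the Lipschitz case, with $\delta$ no longer tied to $a$. Theorems \ref{t1} and \ref{t2}(a) cover jumps. Remark \ref{rem} shows that jumps do require some regularity of $F$.

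\begin{example}\label{ex}
Let $\dim\mathcal H=\infty$ and $X_i=\sum_l\sigma_lG_i^le_l$, where $\sigma_l>0$ and $\sum\sigma_l^2<\infty$. Let the $G^l$ be independent standard Gaussian AR(1) sequences with parameter $\varrho\in(0,1)$. This process is quasi-associated \citep{Shashkin}.

A1(i) holds for all $b$ and $x$. Indeed, write $D_0^2=V+V'$, where $V$ is the contribution of the first $d\ge2b$ coordinates. The density of $V$ has exact order $t^{d/2-1}$ near $0$, so $\Phi(t)=P(V\le t)^{1/b}$ is Lipschitz on $(-\infty,1]$. By Minkowski's inequality, $F(u)^{1/b}=\|\Phi(u^2-V')\|_{L^b}$ is Lipschitz on $[0,1]$.

Hypercontractivity \citep{Nelson} gives A1(ii) with $\kappa=(1-\varrho)/(1+\varrho)$. It fails with $\kappa=1$ at $x=0$, because the second order terms of Mehler's expansion give
\[
\frac{P(D_0\le u,D_1\le u)}{F(u)^2}\ge\frac{\varrho^2}2\sum_l\Big(1-\E\big[(G_0^l)^2\mid D_0\le u\big]\Big)^2,
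\]
and each summand tends to $1$ as $u\to0$.
\end{example}

\section{Proofs}

Positive constants $c,C$ may change from line to line. Write $h=h_n$, $p=F(h)$ and $\rho=p^{1/b}$, and let $n$ be large. The first three lemmas assume A1. For $z=(x',y)\in\mathcal E$, put
\[
R(z)=F\big(\min(\|x'-x\|,u_0)\big)^{1/b},\qquad R_i=R(Z_i),\qquad\rho_0=F(u_0)^{1/b}.
\]
Then $R$ is Lipschitz, $P(R_0\le u)=u^b$ for $u<\rho_0$, and $\{R_i\le\rho\}=\{D_i\le h\}$ almost surely.

For $0<\pi\le1$, a \emph{$\pi$-weight} is a function $w:\mathcal E\to[0,1]$ with $\Lip(w)\le1+\Lip(\varphi)$ and $\E(w(Z_0)\mid X_0)\le\pi$ on $\{D_0\le u_0\}$. Given such a $w$, set
\begin{gather*}
H_k(u,v)=\Cov\big(w(Z_0)\one_{\{R_0\le u\}},\,w(Z_k)\one_{\{R_k\le v\}}\big),\qquad\bar H_k=\sup_{0\le u,v\le\rho}|H_k(u,v)|,\\
Q_k=\E\big[w(Z_0)w(Z_k)\one_{\{R_0\le\rho,\,R_k\le\rho\}}\big].
\end{gather*}
Clearly $\bar H_k\le\max(Q_k,\pi^2p^2)$. No constant below depends on $w$, $\pi$ or $k$. Fix $\theta_0$ with $1/(2+2/b)<\theta_0<1/2$, and put $\theta=b/(b+1)$.

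The first lemma is a local, weighted analogue of the inequality of \citet{Demichev} for indicators of associated variables.

\begin{lemma}\label{l1}
If $t_k:=c_k/(\pi p\rho)^2\le1$, then $\bar H_k\le C\pi^2p^2t_k^{\theta_0}$.
\end{lemma}

\begin{proof}
Call $f:\mathcal E\to[0,1]$ admissible if there are functions $0=f_{-1}\le f_0\le f_1\le\dots\le f$ with
\[
\Lip(f_j)\le C2^j/\rho,\qquad\E(f-f_j)(Z_0)\le C\pi p2^{-j}\qquad(j\ge-1).
\]
Let $f,g$ be admissible and $N\ge0$. Then $f(Z_0)g(Z_k)\ge\sum_{j=0}^N(f_j-f_{j-1})(Z_0)\,g_{N-j}(Z_k)$. By \eqref{qa}, the two factors in each term have covariance at most $C2^Nc_k/\rho^2$ in absolute value. Also, with all functions evaluated at $Z_0$,
\[
\E f\,\E g-\sum_{j=0}^N\E(f_j-f_{j-1})\E g_{N-j}=\E(f-f_N)\E g+\sum_{j=0}^N\E(f_j-f_{j-1})\E(g-g_{N-j}),
\]
which is at most $C(N+1)\pi^2p^22^{-N}$. Choose $2^N\asymp t_k^{-1/2}$, or let $N\to\infty$ if $t_k=0$. This gives
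\begin{equation}\label{low}
\Cov(f(Z_0),g(Z_k))\ge-C(N+1)\pi^2p^2(2^{-N}+2^Nt_k)\ge-C\pi^2p^2t_k^{\theta_0}.
\end{equation}

Now let $f=w\one_{\{R\le u\}}$ and $g=w\one_{\{R\le v\}}$ with $u,v\le\rho$. Put $\chi=w\min\{1,(2-R/\rho)_+\}$. The functions $\chi$, $f$ and $\chi-f$ are admissible, with respective approximants
\[
\chi,\qquad w\min\{1,2^j(u-R)_+/\rho\},\qquad\chi\min\{1,2^j(R-u)_+/\rho\}.
\]
Here we use that $R_0$ has density at most $Cp/\rho$ on $[0,2\rho]$. The same holds for $g$ and $\chi-g$. So \eqref{low} bounds $H_k(u,v)$ from below. For the upper bound, write
\[
H_k(u,v)=\Cov(\chi(Z_0),\chi(Z_k))-\Cov(\chi(Z_0),(\chi-g)(Z_k))-\Cov((\chi-f)(Z_0),g(Z_k)).
\]
Apply \eqref{qa} to the first term and \eqref{low} to the other two.
\end{proof}

\begin{lemma}\label{l2}
Let $C_1=2(4/\rho_0^2)^b$. If $Q_k\ge C_1\pi^2p^2$, then
\[
Q_k\le C\max(\pi^2,Q_k)^{1-\theta}(c_k/N)^\theta
\]
with $N=1$. If in addition $\kappa<1$, $\pi^2\ge p$ and $Q_k\ge p^{(3+\kappa)/2}$, the bound holds with $N=\log(1/p)$.
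\end{lemma}

\begin{proof}
Put $B=\max(\pi^2,Q_k)$ and $z=(\rho_0^2/4)(Q_k/(2B))^{1/b}$. Then $\rho^2\le z\le\rho_0^2/4$. Let $m\ge1$ be the largest integer with $2^{m-1}\le\min\{\sqrt z/\rho,\ \rho_0/(2\sqrt z)\}$. For $0\le i<m$, consider the intervals
\[
A_i=[2^i\sqrt z,\,2^{i+1}\sqrt z),\qquad A_i'=[2^{-i}\sqrt z,\,2^{1-i}\sqrt z).
\]
They lie in $[\rho,\rho_0)$. The rectangle $A_i\times A_i'$ has area $z$, and on it
\[
H_k(u,v)\ge Q_k-\pi^2(uv)^b\ge Q_k-\pi^2(4z)^b\ge Q_k/2.
\]
For signs $\sigma_i=\pm1$, let $f=w\sum_i\sigma_i\int_{A_i}\one_{\{R\le u\}}\,du$, and define $g$ in the same way from the $A_i'$. The intervals in each family are disjoint, so $\Lip(f)$ and $\Lip(g)$ are at most $C$. By \eqref{qa},
\[
\sum_{i,j}\sigma_i\sigma_j\iint_{A_i\times A_j'}H_k(u,v)\,du\,dv=\Cov(f(Z_0),g(Z_k))\le Cc_k.
\]
Averaging over all choices of signs gives $mzQ_k\le Cc_k$. Hence $Q_k^{1+1/b}\le CB^{1/b}c_k/m$, which is the claimed bound with $N=m$.

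Under the additional conditions $B=\pi^2$, and A1(ii) gives $cp^{(3+\kappa)/2}\le z^b\le Cp^\kappa$. Thus $z/\rho^2$ and $1/z$ both exceed a fixed positive power of $1/p$, and $m\ge c\log(1/p)$.
\end{proof}

\begin{lemma}\label{l3}
Assume \eqref{decay} and let $\omega=2/s_*$. There is a sequence $\zeta_n\to0$ such that, for all $\pi$ and all $\pi$-weights,
\[
\sum_{k\ge1}\bar H_k\le\zeta_n\,p\,\pi^\omega\log(e/\pi).
\]
If $\lambda_k=O(k^{-a})$ with $a>a_*$, then $\zeta_n=O(p^\eta)$ for some $\eta>0$.
\end{lemma}

\begin{proof}
Let $\tau(m)=\sup_{k\ge m}k^{a_*}\lambda_k/\ell(k)$, which decreases to $0$. Since $a_*\ge1+2/b$, with strict inequality if $\kappa<1$, we have $\lambda_k\le C\tau(k)k^{-1-2/b}$. Note also that $\theta(a_*+1)=1+1/\kappa$. H\"older's inequality on the blocks $[2^jm,2^{j+1}m)$ gives
\begin{equation}\label{hol}
\sum_{k\ge m}c_k^{\theta_0}\le C\tau(m)^{\theta_0}m^{1-\theta_0(2+2/b)},\qquad
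\sum_{k\ge m}c_k^\theta\le C(\tau(m)\ell(m))^\theta m^{-1/\kappa}.
\end{equation}
Fix $y\in(0,1]$.

\emph{Lags with $Q_k<C_1\pi^2p^2$.} By Lemma \ref{l1}, $\bar H_k\le C\pi^2p^2\min(1,t_k^{\theta_0})$. Split the sum at $m=\lceil y/(\pi p)\rceil$ and use \eqref{hol}. These lags contribute at most
\[
C\pi p\,\big[y+\tau(y/p)^{\theta_0}/y\big].
\]

\emph{Lags with $Q_k\ge C_1\pi^2p^2$.} Here $\bar H_k\le Q_k$. We first record an estimate valid for $0<q\le p$, $q\le B\le1$ and $N\ge1$. Let $\iota=\theta\kappa/(1+\kappa)$ and $m_0=(B^{1-\theta}/q)^{\kappa/(1+\kappa)}$, so that $p^{-\iota}\le m_0\le1/q$. Splitting at $\lceil ym_0\rceil$ and using \eqref{hol} gives
\begin{equation}\label{gen}
\sum_k\min\{q,\,B^{1-\theta}(c_k/N)^\theta\}\le C\,\Xi\,q^{1/(1+\kappa)}B^{\omega/2}\Big(1+\frac{\ell(1/q)}N\Big),
\end{equation}
where $\Xi=y+\tau(yp^{-\iota})^\theta y^{-1/\kappa}$.

Take $q=\min(p^{1+\kappa},\pi p)$ and $B=\max(\pi^2,q)$. Then $Q_k\le Cq$, so by Lemma \ref{l2} each $Q_k$ is at most a constant times the summand in \eqref{gen}. Moreover,
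\[
q^{1/(1+\kappa)}B^{\omega/2}\le p\,\pi^\omega.
\]
This is clear if $B=\pi^2$. If $B=q$, the left side is $q^{1/(1+\kappa)-\omega/2}q^\omega\le p^{1-(1+\kappa)\omega/2}(\pi p)^\omega\le p\pi^\omega$.

If $\kappa=1$ or $\pi^2<p$, then $\ell(1/q)\le C\log(e/\pi)$, and we use \eqref{gen} with $N=1$. Otherwise $B=\pi^2$ and $\ell(1/q)\le C\log(1/p)$. For the lags with $Q_k\ge q':=p^{(3+\kappa)/2}$ we use $N=\log(1/p)$. For the remaining lags we use \eqref{gen} with $q'$ in place of $q$ and $N=1$, noting that $q'^{\,1/(1+\kappa)}\ell(1/q')\le Cp$. In every case the contribution is at most $C\,\Xi\,p\pi^\omega\log(e/\pi)$.

Since $\omega\le1$, the lemma holds with
\[
\zeta_n=C\inf_{0<y\le1}\big[y+\tau(y/p)^{\theta_0}/y+\tau(yp^{-\iota})^\theta y^{-1/\kappa}\big]\to0.
\]
If $\tau(m)=O(m^{a_*-a})$, take $y$ to be a small positive power of $p$.
\end{proof}

For a function $f$ on $\mathcal E$, let $S(f)=(np)^{-1/2}\sum_{i=1}^n(f(Z_i)-\E f(Z_i))$. Let $S^*(f)$ be the same sum formed from independent copies of $Z_0$. The next lemma uses a standard telescoping of characteristic functions; compare Lemma 3 of \citet{BDLR}.

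\begin{lemma}\label{l4}
For bounded Lipschitz $f$, $m\ge1$ and $t\in\mathbb R$,
\[
\big|\E e^{itS(f)}-\E e^{itS^*(f)}\big|\le\frac{4t^2}p\Big[\Lip(f)^2\lambda_m+\sum_{k=1}^{m-1}\big(\E|f(Z_0)f(Z_k)|+(\E|f(Z_0)|)^2\big)\Big].
\]
\end{lemma}

\begin{proof}
Put $\xi_j=\exp(itf(Z_j)/\sqrt{np})$ and $P_j=\xi_1\cdots\xi_j$, with $P_j=1$ for $j\le0$. The left side equals $|\E P_n-(\E\xi_1)^n|$, which is at most $\sum_{j\le n}|\Cov(P_{j-1},\xi_j)|$, the covariance being taken bilinear. Applying \eqref{qa} to real and imaginary parts gives $|\Cov(P_{j-m},\xi_j)|\le4t^2\Lip(f)^2\lambda_m/(np)$. What remains is $\Cov(P_{j-1}-P_{j-m},\xi_j-1)$. It is bounded using $|\xi_j-1|\le|tf(Z_j)|/\sqrt{np}$ and $|P_{j-1}-P_{j-m}|\le\sum_{1\le k<\min(m,j)}|\xi_{j-k}-1|$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{t1}}]
Let $W=\varphi(y)-\alpha$, viewed as a function on $\mathcal E$, with $\alpha=0$ for \eqref{c1} and $\alpha=r(x)$ for \eqref{c2}.

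By A2(i) there is a finite signed measure $\nu$ with $K(v)=\nu([v,1])$ for all but countably many $v\in[0,1]$. Let $\nu_n$ be its image under $v\mapsto F(vh)^{1/b}$. For $0<\varepsilon<1$, define
\[
\Delta=\int\one_{\{R\le u\}}\,\nu_n(du),\qquad\Delta^\varepsilon=\int\min\Big\{1,\frac{(u-R)_+}{\varepsilon\rho}\Big\}\,\nu_n(du).
\]
Since $D_0$ has no atom in $[0,u_0]$, we have $\Delta_i=\Delta(Z_i)$ almost surely. The statistic under study is $(p/\E\Delta_0^2)^{1/2}S(W\Delta)$. We show, with no condition on $np$, that
\begin{equation}\label{comp}
\E e^{itS(W\Delta)}-\E e^{itS^*(W\Delta)}\to0\quad\text{uniformly for bounded }t.
\end{equation}

Both $\Delta$ and $\Delta-\Delta^\varepsilon$ are mixtures of the indicators $\one_{\{R\le u\}}$, $u\in[0,\rho]$, by signed measures of total variation at most $C$. For such a mixture $\Theta$ and a $\pi$-weight $w$, Lemma \ref{l3} gives
\begin{equation}\label{var}
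\Var S(w\Theta)\le p^{-1}\E(w\Theta)^2(Z_0)+C\zeta_n\pi^\omega\log(e/\pi).
\end{equation}
This bound and its two consequences below also hold for $S^*$.

\emph{Truncation.} For large $M$, let $W^M=\max(-M,\min(W,M))$ and $M_j=2^jM$. Then
\[
W-W^M=\sum_{j\ge0}M_j(w_j^+-w_j^-),\qquad w_j^\pm=\min\{1,(\pm W/M_j-1)_+\}.
\]
By A3, $w_j^\pm$ is a $\pi_j$-weight with $\pi_j=CM_j^{-s}$. By \eqref{var} and Minkowski's inequality,
\begin{equation}\label{tr}
\|S((W-W^M)\Delta)\|_2\le C\sum_{j\ge0}M_j^{1-s/s_*}(\log M_j)^{1/2}.
\end{equation}
As $s>s_*$, this tends to $0$ as $M\to\infty$, uniformly in $n$.

\emph{Smoothing.} The function $W^M/M$ is a difference of two $1$-weights, and $\E(\Delta-\Delta^\varepsilon)^2(Z_0)\le C\varepsilon p$. Hence
\begin{equation}\label{sm}
\Var S\big(W^M(\Delta-\Delta^\varepsilon)\big)\le CM^2(\varepsilon+\zeta_n).
\end{equation}

\emph{Comparison.} The function $f=W^M\Delta^\varepsilon$ satisfies $\Lip(f)\le CM/(\varepsilon\rho)$ and $|f|\le CM\one_{\{R\le\rho\}}$. Lemma \ref{l3} with $w\equiv1$ gives $\sum_{k=1}^{m-1}P(R_0\le\rho,R_k\le\rho)\le mp^2+\zeta_np$. By Lemma \ref{l4},
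\begin{equation}\label{cf}
\big|\E e^{itS(f)}-\E e^{itS^*(f)}\big|\le Ct^2M^2\Big(\frac{\lambda_m}{\varepsilon^2p^{1+2/b}}+mp+\zeta_n\Big).
\end{equation}
Take $m=\lceil y/p\rceil$ with $y>0$. Since $\lambda_m=o(m^{-1-2/b})$, the upper limit of the right side is at most $Ct^2M^2y$. Letting $y\to0$, then $\varepsilon\to0$, then $M\to\infty$ in \eqref{tr}--\eqref{cf} proves \eqref{comp}.

\emph{The independent sum.} By A3(iii),
\[
\Var\big((W\Delta)(Z_0)\big)/\E\Delta_0^2\to g_2(x)-2\alpha r(x)+\alpha^2.
\]
By A3(ii), the sum of the $s$th absolute moments of the terms of $S^*(W\Delta)$ is $O((np)^{1-s/2})$. If $np\to\infty$, Lyapunov's theorem and \eqref{comp} give \eqref{c1} and \eqref{c2}.

If $np$ stays bounded along a subsequence, then along it $S^*(W\Delta)$ has an atom of mass at least $(1-p)^n\ge c$. So its distribution functions, however rescaled, cannot converge to a continuous one. The last assertion now follows from \eqref{comp}.
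\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{t2}}]
Keep the notation above, and take $M=p^{-\eta'}$ and $\varepsilon=y=p^{3\eta'}$ with $\eta'>0$ small. Then $\lambda_mp^{-1-2/b}\le Cy^{-a}p^{a-1-2/b}$, and $a>1+2/b$.

In case (a), $\zeta_n=O(p^\eta)$, so the right sides of \eqref{sm} and \eqref{cf} tend to $0$ if $\eta'$ is small enough. In case (b), define $\Delta(x',y')=K(\|x'-x\|/h)$. No smoothing is needed: $f=W^M\Delta$ satisfies $\Lip(f)\le CM/h\le CM/\rho$ and $\E|f(Z_0)f(Z_k)|\le CM^2p^2$. Lemma \ref{l4} gives \eqref{cf} with $\varepsilon$ replaced by $1$ and $\zeta_n$ by $0$.

It remains to replace \eqref{tr}. The lag $k$ covariance of $w_j^\pm\Delta$ is at most $CP(|W(Z_0)|>M_j)$ in absolute value. It is also at most $C(c_k/(p\rho)^2)^{\theta_0}$. When $c_k>(p\rho)^2$ this is trivial. Otherwise it follows from Lemma \ref{l1} with $\pi=1$ in case (a), and from \eqref{qa} in case (b).

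Choose $\theta_1$ with $1/(2+2/b)<\theta_1<\theta_0$. Then $\sum_kc_k^{\theta_1}<\infty$, as in \eqref{hol}. Take the geometric mean of the two bounds, with weight $\theta_1/\theta_0$ on the second. Since all moments are finite,
\[
\Var S(w_j^\pm\Delta)\le C_Np^{-2-1/b}M_j^{-N}\qquad\text{for every }N,
\]
and the same holds for $S^*$. Taking $N$ large shows that the left side of \eqref{tr} tends to $0$. This proves \eqref{comp}.

Finally, the Lyapunov sum of order $s$ is $O(p^{-1}(np)^{-s/2})=O(p^{\delta s/2-1})$, which tends to $0$ for large $s$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor}}]
Applying \eqref{c1} with $\varphi\equiv1$ shows that $f_n(x)\to1$ in probability. On $\{f_n(x)>0\}$ we have $r_n(x)-r(x)=[g_n(x)-r(x)f_n(x)]/f_n(x)$. The mean of the numerator is $O(h^\beta)=o(N_n^{-1/2})$. Now use \eqref{c2} and Slutsky's lemma.
\end{proof}

We turn to Theorem \ref{t3}. From here on, $p$ is a small free parameter. Put
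\[
L=\lceil p^{-\kappa}\rceil,\qquad t=p^{\kappa/2},\qquad\gamma=L^{-a_*-1}\ell(L).
\]
If $b=1$ and $\kappa<1$, multiply $\gamma$ by $\log\log L$. Given $0<t'\le p/2$, let $\mu$ be Lebesgue measure on $(t',t]$ plus the remaining mass at the point $1$, and let $\Pi=\mu^{\otimes L}$. Give $[0,1]$ the metric $|u^{1/b}-v^{1/b}|$. Let $\mathcal L(I)$ be the class of functions of $(u_i)_{i\in I}$ that are $1$-Lipschitz in each variable for this metric.

\begin{lemma}\label{l5}
For small $p$ there is an exchangeable law $P$ of $(U_1,\dots,U_L)$ with the following properties. The constants do not depend on $p$ or $t'$.
\begin{itemize}
\item[(i)] If $f\in\mathcal L(I)$ and $g\in\mathcal L(I')$ with $I\cap I'=\emptyset$, then
\[
|\E_Pf-\E_\Pi f|\le C\sqrt\gamma\,|I|,\qquad|\Cov_P(f,g)|\le C\gamma|I||I'|.
\]
\item[(ii)] $U_1$ has density $1+O(p)$ with respect to $\mu$, and for $u<1$,
\begin{align*}
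P(U_1\le u,U_2\le u)&\le C\mu([0,u])^2+Cp^{1+\kappa}\one_{\{p/2<u\le t\}},\\
P(U_1\le p,U_2\le p)&\ge\mu([0,p])^2+cp/L.
\end{align*}
\item[(iii)] $T=\#\{i:U_i\le p\}$ satisfies $\E_PT^4\le CLp$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{The case $\kappa=1$.} Let $\mu_\pm$ have density $1\pm(\one_{(p/2,p]}-\one_{(p,3p/2]})$ with respect to $\mu$, and let $P=\frac12(\mu_+^{\otimes L}+\mu_-^{\otimes L})$. Replacing $\mu$ by $\mu_\pm$ in one coordinate of $I$ changes the mean of $f$ by at most $Cp^{1+1/b}\le C\sqrt\gamma$. Also $\Cov_P(f,g)=\frac14(\E_+f-\E_-f)(\E_+g-\E_-g)$, where $\E_\pm$ refers to $\mu_\pm^{\otimes L}$. This proves (i).

The marginal law is $\mu$, the density of a pair is at most $2$, and $P(U_1\le p,U_2\le p)=\mu([0,p])^2+p^2/4$. This proves (ii). Given the sign, $T$ is binomial with mean at most $2Lp\le4$, which proves (iii).

\emph{The case $\kappa<1$: construction.} Let $u_i=2^ip$, and choose $J$ with $p/L\le u_J^2<4p/L$. Then $J\asymp\log(1/p)$. For $0\le i<J$, let
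\[
v_i=\frac{u_J^2}{u_i}\cdot\frac J{i+1},\qquad\text{so that}\quad2u_J\le v_i\le t.
\]
Let $\alpha_i$ and $\beta_i$ be the uniform laws on $(u_i/2,u_i]$ and $(v_i/2,v_i]$. Put $d_i=\alpha_i-\alpha_{i+1}$ and $d_i'=\frac12(\alpha_i+\alpha_{i+1})-\beta_i$. Define the signed measure
\begin{align}
\sigma&=\sum_{i<J}(d_i\otimes d_i'+d_i'\otimes d_i)\label{s1}\\
&=\alpha_0\otimes\alpha_0-\alpha_J\otimes\alpha_J-\sum_{i<J}(d_i\otimes\beta_i+\beta_i\otimes d_i).\label{s2}
\end{align}
The second line follows by telescoping. By \eqref{s1}, both marginals of $\sigma$ vanish.

Let $A\ge8e$ be a constant to be chosen, let $c_0=1/(6A^2)$, and let $q=c_0p/L$. Let $\psi$ be the density of $q\sigma$ with respect to $\mu\otimes\mu$, and put $\Psi=\sum_{i<j\le L}\psi(U_i,U_j)$. Define $P$ by
\[
\frac{dP}{d\Pi}=\frac{(1+\Psi)_+}{\E_\Pi(1+\Psi)_+}.
\]

We first show that the negative part of $1+\Psi$ is negligible. By \eqref{s2}, $\psi$ is negative only on the supports of $\alpha_J\otimes\alpha_J$, $\alpha_i\otimes\beta_i$ and $\beta_i\otimes\alpha_i$. On the first, $\psi\ge-4c_0$. On the other two, $\psi\ge-4c_0(i+1)/J$.

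Let $T'$ count the coordinates in $[0,u_J]$, and let $T_i$ count those in $(v_i/2,v_i]$. If $T'\le A$ and $T_i\le AJ/(i+1)$ for all $i$, then $\Psi\ge-4c_0(A^2/2+A^2)=-1$. Under $\Pi$ these counts are binomial, with
\[
\E_\Pi T'\le4\cdot2^{-J},\qquad\E_\Pi T_i\le2^{1-i}J/(i+1).
\]
Given $U_1$ and $U_2$, a count can exceed its limit only if the other coordinates contribute at least half of that limit. A binomial variable with mean $m$ is at least $y$ with probability at most $(em/y)^y$. So each of these $J+1$ events has conditional probability at most $2^{-AJ/2}$. As $\Psi\ge-L^2$, we can fix $A$, depending only on $\kappa$, such that
\begin{equation}\label{neg}
\E_\Pi\big[(1+\Psi)_-\mid U_1,U_2\big]\le L^2(J+1)2^{-AJ/2}\le p^4.
\end{equation}
Hence $1\le\E_\Pi(1+\Psi)_+\le1+p^4$, and $P$ is within $2p^4$ of $(1+\Psi)\Pi$ in total variation norm.

\emph{Proof of (i).} We may center $f$ and $g$ under $\Pi$, so that $|f|\le|I|$ and $|g|\le|I'|$. A $1$-Lipschitz function has integral at most $u_{i+1}^{1/b}$ against $d_i$ and at most $v_i^{1/b}$ against $d_i'$, in absolute value. Also $d_i'$ has total variation $2$.

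Only pairs inside $I$ contribute to $\E_\Pi(f\Psi)$, because the marginals of $\sigma$ vanish. By \eqref{s1},
\[
|\E_\Pi(f\Psi)|\le C|I|Lq\sum_{i<J}u_{i+1}^{1/b}\le C|I|\,p\,(p/L)^{1/(2b)}\le C|I|\sqrt\gamma.
\]
For the last step, use $p\le2/L$ and $(p/L)^{1+1/b}\asymp L^{-a_*-1}$.

Only pairs with one index in $I$ and the other in $I'$ contribute to $\E_\Pi(fg\Psi)$. Indeed, pairs inside $I$ give $0$ because $\E_\Pi g=0$, and likewise for $I'$. Therefore
\[
|\E_\Pi(fg\Psi)|\le C|I||I'|\,q\sum_{i<J}(u_iv_i)^{1/b}\le C|I||I'|(p/L)^{1+1/b}\sum_{i=1}^J(J/i)^{1/b}\le C\gamma|I||I'|.
\]
Here the last sum is $O(J)$ if $b>1$ and $O(J\log J)$ if $b=1$. Since $\E_\Pi(fg)=0$ and $p^4\le C\gamma$, part (i) follows.

\emph{Proof of (ii).} By \eqref{neg}, $(U_1,U_2)$ has density $(1+\psi+O(p^4))/(1+O(p^4))$ with respect to $\mu\otimes\mu$. Since $d_i([0,u])\ge0$, formula \eqref{s2} gives $\sigma([0,u]^2)\le1$. This mass equals $1$ for $u=p$ and vanishes for $u\notin(p/2,t]$. All claims in (ii) follow.

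\emph{Proof of (iii).} We have $dP/d\Pi\le1+\sum_{i<j}|\psi(U_i,U_j)|$ and $\E_\Pi T^4\le CLp$. The measure $|\sigma|$ has total mass $O(J)$. It gives mass at most $3$ to the pairs with a coordinate in $[0,p]$. Thus $\E_PT^4\le CLp+CL^2q(1+JLp)\le CLp$, since $JLp\to0$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{t3}}]
We repeatedly use the martingale decomposition of a covariance. If bounded variables $f,g$ are functions of independent elements $V_1,V_2,\dots$, then
\begin{equation}\label{mart}
\Cov(f,g)=\sum_j\E\,\Cov(f_j,g_j\mid V_1,\dots,V_{j-1}),\qquad f_j=\E(f\mid V_1,\dots,V_j),
\end{equation}
with $g_j$ defined likewise. As a function of $V_j$, the variable $f_j$ inherits any uniform Lipschitz or oscillation bound that $f$ has.

\emph{One level.} Let $(\xi_i)_{i\in\mathbb Z}$ be independent Bernoulli variables with mean $1/L$. Call $\{i,\dots,i+L-1\}$ a block if $\xi_i=1$ and $\xi_{i+1}=\dots=\xi_{i+L-1}=0$. Blocks are disjoint. Given $\xi$, fill each block with law $P$ and each other site with law $\mu$, all independently. The resulting sequence is stationary and $2L$-dependent. For $1\le k<L$, the sites $0$ and $k$ share a block with probability at least $(1-k/L)/e$.

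For $f\in\mathcal L(I)$ and $g\in\mathcal L(I')$ with $I,I'$ disjoint and finite, this sequence satisfies
\begin{equation}\label{lev}
|\Cov(f,g)|\le C\gamma\,\#\{(i,i')\in I\times I':|i-i'|\le2L\}.
\end{equation}
For $\Cov(f,g\mid\xi)$, this bound follows from \eqref{mart} over the blocks and Lemma \ref{l5}(i). Next, changing one variable $\xi_m$ creates or destroys at most two blocks, both inside $(m-L,m+L)$. By Lemma \ref{l5}(i), it changes $\E(f\mid\xi)$ by at most $C\sqrt\gamma\,|I\cap(m-L,m+L)|$. Since $\Var\,\xi_m\le1/L$, formula \eqref{mart} over the $\xi_m$ bounds $\Cov(\E(f\mid\xi),\E(g\mid\xi))$ in the same way. This proves \eqref{lev}.

\emph{All levels.} Choose $n_j\uparrow\infty$ so that $p_j=h_{n_j}^b$ and $t_j=p_j^{\kappa/2}$ satisfy the following: $p_1$ is small, $n_jp_j\ge1$, and $t_{j+1}\le2^{-j}/n_j$. Then $t_{j+1}\le2^{-j}p_j$, and the block lengths satisfy $L_{j+1}\ge2L_j$. Let $U^{(j)}$ be independent sequences built as above with $p=p_j$ and $t'=t_{j+1}$. Put $U_i=\min_jU_i^{(j)}$.

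The minimum is $1$-Lipschitz in each argument. So \eqref{mart} and \eqref{lev} give, for the sequence $U$,
\begin{equation}\label{all}
|\Cov(f,g)|\le\sum_{i\in I,\,i'\in I'}\Gamma(|i-i'|),\qquad\Gamma(k)=C\sum_j\gamma_j\one_{\{k\le2L_j\}}.
\end{equation}
Since the $L_j$ grow at least geometrically,
\[
\sum_{m\ge k}\Gamma(m)\le C\sum_{j:\,2L_j\ge k}L_j\gamma_j=O(k^{-a_*}\ell(k)),
\]
with an extra factor $\log\log k$ if $b=1$ and $\kappa<1$.

By Lemma \ref{l5}(ii), $U_0$ has Lebesgue density $1+O(p_j)$ on $(t_{j+1},t_j]$. A union bound over pairs of levels also gives
\begin{equation}\label{pair}
P(U_0\le u,U_k\le u)\le Cu^2+C\sum_jp_j^{1+\kappa}\one_{\{p_j/2<u\le t_j\}}\le Cu^{1+\kappa}\qquad(u<1).
\end{equation}

\emph{The observations.} Take the following independent objects:
\begin{itemize}
\item two copies $U^+$ and $U^-$ of $U$;
\item independent variables $Y_i$, uniform on $\{-1,0,1\}$;
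\item a centered stationary Gaussian sequence $G$ in the span of $e_1,e_2$, whose covariance matrix at lag $k\ne0$ is $\Gamma(|k|)\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$.
\end{itemize}
Since $\Gamma$ is summable, $G$ exists if its lag $0$ covariance is a large multiple of the identity. Set
\[
X_i=(U_i^\pm)^{1/b}e_3\quad\text{if }Y_i=\pm1,\qquad X_i=e_3+G_i\quad\text{if }Y_i=0.
\]

To check quasi-association, let $f,g$ be $1$-Lipschitz for the $\ell^1$ norm and depend on disjoint sets of sites $I,I'$. The variables $\E(f\mid Y)$ and $\E(g\mid Y)$ are independent, so $\Cov(f,g)=\E\,\Cov(f,g\mid Y)$. Given $Y$, apply \eqref{mart} to $U^+$, $U^-$ and $G$.

For $U^\pm$ we use \eqref{all}. For $G$ we use the Gaussian interpolation formula \citep{HPS}: for smooth functions of a Gaussian vector with covariance matrix $\Sigma$, the covariance is an average of the quantities $\langle\nabla f,\Sigma\nabla g\rangle$, with the gradients evaluated at two different points. The resulting bound extends to Lipschitz functions by smoothing. Since $|a_1b_1+a_1b_2+a_2b_1-a_2b_2|\le2$ on $[-1,1]^4$, we obtain
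\[
|\Cov(f,g\mid Y)|\le\sum_{i\in I,\,i'\in I'}\Gamma(|i-i'|)\big(\one_{\{Y_i=Y_{i'}=1\}}+\one_{\{Y_i=Y_{i'}=-1\}}+2\cdot\one_{\{Y_i=Y_{i'}=0\}}\big).
\]
The mean of each summand is
\[
\tfrac49\Gamma(|i-i'|)=\sum_{l,m\le2}|\Cov(X_i^l,X_{i'}^m)|.
\]
This proves the required inequality for every projection containing the first two coordinates of $X$. If a projection contains only the first, the same argument gives the bound $\frac19\Gamma(|i-i'|)=|\Cov(X_i^1,X_{i'}^1)|$. The projection on $Y$ alone is an independent sequence. Hence $(Z_i)$ is quasi-associated.

Applying the same bound to truncated coordinate functions gives $c_k\le C\Gamma(k)$. So $\lambda_k$ has the stated order.

For $u<1$ we have $F(u)=\frac23P(U_0\le u^b)$. Thus $F(u)\sim\frac23u^b$, and $F$ has a density of exact order $u^{b-1}$ near $0$, which gives A1(i). A1(ii) follows from \eqref{pair}. By symmetry $r\equiv0$, and $g_2=1$ on the open unit ball. So A2 and A3 hold as well.

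\emph{Failure of the limit.} Let $n=n_j$, $p=p_j$ and $L=L_j$. The statistics in \eqref{c1} and \eqref{c2} both equal $(nF(h_n))^{-1/2}\sum_{i\le n}Y_i\one_{\{D_i\le h_n\}}$. With probability $1-O(nt_{j+1})\to1$, no level beyond $j$ takes a value below $1$ at the sites $1,\dots,n$. Levels before $j$ only take values above $p$. So, with probability tending to $1$, the statistic equals
\[
S_j'=(nF(h_n))^{-1/2}\sum_{i=1}^nV_i,\qquad V_i=\one_{\{Y_i=1,\;U_i^{+,(j)}\le p\}}-\one_{\{Y_i=-1,\;U_i^{-,(j)}\le p\}}.
\]
The $V_i$ are centered and $2L$-dependent, and $\E V_0^2\sim F(h_n)$. For $1\le k\le2L$, Lemma \ref{l5}(ii) gives
\[
\E V_0V_k=\tfrac29\Cov\big(\one_{\{U_0^{(j)}\le p\}},\one_{\{U_k^{(j)}\le p\}}\big)\ge c\,(1-k/L)_+\,p/L-Cp^3.
\]
Since $n/L\ge np/2\to\infty$, it follows that $\liminf_j\E S_j'^2>1$.

A window of $2L$ consecutive sites meets at most three blocks of each of the two copies. By Lemma \ref{l5}(iii), the sum of the $|V_i|$ over a window has fourth moment at most $CLp$. Being an integer, it also has second moment at most $CLp$. Cut $\{1,\dots,n\}$ into such windows. Those of odd rank are independent, and so are those of even rank. Therefore $\E(\sum_{i\le n}V_i)^4\le C(np+(np)^2)$, and $S_j'^2$ is uniformly integrable.

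Convergence of $S_j'$ to $\mathcal N(0,1)$ would then force $\E S_j'^2\to1$, a contradiction. So \eqref{c1} and \eqref{c2} fail. The same windows give $\Var\sum_{i\le n}|V_i|=O(np)$, so $f_{n_j}(0)\to1$ in probability. Hence \eqref{c3} fails too.
\end{proof}

\begin{remark}\label{rem}
For kernels with jumps, A1(i) cannot be replaced by $F(u)\asymp u^b$, even under exponential decay. In the construction for $\kappa=1$, replace $u^{1/b}$ by an increasing homeomorphism $\vartheta$ of $[0,1]$, both in the metric and in the definition of $X_i$. Choose it so that $\vartheta(u)\asymp u^{1/b}$, $\vartheta(p_j)=h_{n_j}$, and its oscillation on $[p_j/2,3p_j/2]$ is at most $e^{-2L_j}$. Lemma \ref{l5}(i) then holds with $\gamma_j=e^{-4L_j}$, so $\lambda_k=O(e^{-k})$. We still have $F(u)\asymp u^b$, A1(ii) with $\kappa=1$, A2 and A3. The statistics at $n=n_j$ are unchanged, so \eqref{c1}, \eqref{c2} and \eqref{c3} still fail.
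\end{remark}

\end{document}
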